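# A Short Proof That the $S_p$ Criterion Is Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

Breiman and Freedman showed that, in nested Gaussian regressions, the $S_p$ criterion asymptotically attains the smallest possible excess prediction error. Their theorem is derived here from one exact variance and a fourth moment, with no additional assumptions.

KEY WORDS: Variable selection; Random design; Prediction error; Quadratic forms.

## 1. INTRODUCTION

Let a response be generated by

$$Y=\sum_{j=1}^{\infty}\beta_jX_j+\epsilon. \tag{1.1}$$

Here $\epsilon,X_1,X_2,\ldots$ form a centered Gaussian family, the $X$'s are linearly independent, and the series is convergent in mean square. The error $\epsilon$ is independent of the $X$'s and has variance $\sigma^2>0$. Define $\sigma_p^2$ by

$$\operatorname{var}(Y\mid X_1,\ldots,X_p)=\sigma^2+\sigma_p^2 .$$

Then $\sigma_p^2\le\operatorname{var}\sum_{j>p}\beta_jX_j\to0$ as $p\to\infty$.

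The data are $n$ independent copies of $(Y,X_1,X_2,\ldots)$, with unobserved errors $\epsilon_1,\ldots,\epsilon_n$. For $1\le p\le n$, fit $Y$ to $X_1,\ldots,X_p$ by least squares, and use the fitted equation to predict the response in a fresh copy. Write $M_{np}$ for the mean squared error of this prediction given the data, and put $U_{np}=E\{M_{np}\}$. Let $\tilde p$ minimize $M_{np}$ and let $p^*$ minimize $U_{np}$, both over the whole range $1\le p\le n$.

Neither choice is available in practice. For $p\le n/2$, let $R_{np}$ be the residual sum of squares divided by $n-p$. Throughout, $n\ge4$.

*The $S_p$ Criterion.* Use $\hat p$ regressors, where $\hat p$ is the first minimizer over $1\le p\le n/2$ of

$$\hat U_{np}=R_{np}\left(1+\frac{p}{n-1-p}\right).$$

The object of this note is a simple proof of the main result of Breiman and Freedman (1983, Theorem 1.2).

*Theorem 1.1 (Breiman and Freedman).* If no $\sigma_p^2$ vanishes, then the following limits hold in probability as $n\to\infty$:

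(a) $[M_{n\tilde p}-\sigma^2]/[U_{np^*}-\sigma^2]\to1$,

(b) $[M_{n\hat p}-\sigma^2]/[U_{np^*}-\sigma^2]\to1$.

Two facts go into the proof. The first is the known distribution of $M_{np}$, which is rederived in Section 2.

*Theorem 1.2.* Let $v_{np}=p/(n-1)$. For $1\le p\le n$ there are independent chi-squared variables $A$ and $B$, with $p$ and $n-p+1$ degrees of freedom, such that

$$M_{np}=\frac{\sigma^2+\sigma_p^2}{1-V_{np}},\qquad\text{where } V_{np}=\frac{A}{A+B}.$$

Moreover, $U_{np}=(\sigma^2+\sigma_p^2)/(1-v_{np})$ for $p\le n-2$, and $U_{np}=\infty$ otherwise.

Thus $M$ differs from $U$ only in that $V$ replaces $v$. To compare $\hat U$ with $U$, put

$$s_n^2=\frac1{n\sigma^2}\sum_{i=1}^n\epsilon_i^2,\qquad D_{np}=\frac{\hat U_{np}}{U_{np}}-s_n^2 .$$

Both $V-v$ and $D$ will be measured against

$$u_{np}=1-\sigma^2/U_{np},$$

the fraction of the prediction error that is in excess of $\sigma^2$. (This is 1 when $U_{np}=\infty$.) The second fact says that both are negligible on that scale.

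*Theorem 1.3.* If no $\sigma_p^2$ vanishes, then in probability

$$\Delta_n=\max\left\{\max_{p\le n/2}\frac{|D_{np}|}{u_{np}},\ \max_{p\le n}\frac{|V_{np}-v_{np}|}{u_{np}}\right\}\to0 .$$

In words, $\hat U_{np}$ is close to $s_n^2U_{np}$, and a positive factor common to all $p$ has no effect on where the minimum occurs.

Breiman and Freedman saw that the main error in $R_{np}$ is common to all $p$, and they treated it as an additive term. They expand the residual sum of squares into a noise term, an omitted-variable term, and a cross term. Each term needs a lemma based on exponential tail bounds, and two of these lemmas handle small and large $p$ separately. Further work is needed to pass from $R$ to $\hat U$, and to keep the minimizers away from the ends of their range.

Here the common error is treated as a factor, and the residual sum of squares is never expanded. The remainder $D_{np}$ is then the difference of two correlated, normalized chi-squared variables. Its variance, found in the single line (2.4), takes the place of the three lemmas. No tail bounds are used, small $p$ needs no special attention, and $\hat U$ is reached by an identity.

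Several ingredients are borrowed. Theorem 1.2 is in Thompson (1978) and in Breiman and Freedman (1983). The proof below is the one the latter attribute to M.L. Eaton, completed by the usual rotation argument for Hotelling's $T^2$; see Wijsman (1957). The closing comparison of minimizers also follows Breiman and Freedman. Lemma 2.1 is a standard Gaussian case of the moment inequality of Whittle (1960). The device of summing moments over models, so that inverse powers of the risks appear, comes from Shibata (1980) and Li (1987).

Related optimality theorems do not contain Theorem 1.1. Shibata (1981) and Li (1987) take the design as fixed and measure loss at the design points. Leeb (2008) treats Gaussian random designs and far larger families of models, but bounds the absolute regret rather than its ratio to the vanishing quantity $U_{np^*}-\sigma^2$. Verzelen (2010, Proposition 3.2) proves a ratio result for Akaike's final prediction error criterion, with a much smaller exceptional probability than is obtained here, under extra conditions on the decay of $\sigma_p^2$.

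## 2. PROOFS

Rescale $Y$ so that $\sigma=1$, and put $\tau=1+\sigma_p^2$. Subscripts are dropped when $n$ and $p$ are fixed. Write $|\cdot|$ for Euclidean length, and $\|\xi\|_4=(E\xi^4)^{1/4}$.

An invertible linear transformation of $X_1,\ldots,X_p$ changes neither predictions nor residuals. In studying any one $p$, these variables may therefore be taken as independent $N(0,1)$. Projecting $Y$ on them gives

$$Y=\sum_{j=1}^p\gamma_jX_j+\sqrt\tau\,Z. \tag{2.1}$$

The Gaussian pair $(Z,\epsilon)$ is independent of $X_1,\ldots,X_p$. Its components are $N(0,1)$, and their correlation is $1/\sqrt\tau$ because $E\{Y\epsilon\}=1$. Let $X$ be the $n\times p$ design matrix, which has rank $p$ almost surely, and let $z$ be the vector of the $n$ sample values of $Z$.

*Proof of Theorem 1.2.* Put $W=X^TX$ and $\eta=W^{-1/2}X^Tz$. Given $X$, the $p$-vector $\eta$ is standard normal, so it is independent of $X$. The least squares estimate satisfies $\hat\gamma-\gamma=\sqrt\tau\,W^{-1/2}\eta$. Applying (2.1) to the fresh copy,

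$$M=\tau+|\hat\gamma-\gamma|^2=\tau(1+\eta^TW^{-1}\eta).$$

The law of $X$ is invariant under right multiplication by an orthogonal matrix. Hence $1/(a^TW^{-1}a)$ has the same law for every unit vector $a$. When $a$ is the first coordinate vector, this quantity is the squared distance from the first column of $X$ to the span of the other $p-1$ columns, so the law is $\chi^2_{n-p+1}$.

Now condition on $\eta$ and take $a=\eta/|\eta|$. It follows that $A=|\eta|^2$ and $B=1/(a^TW^{-1}a)$ are independent with the stated laws, and

$$M=\tau(1+A/B)=\tau/(1-V).$$

Finally, $EA=p$, while $E\{1/B\}$ is $1/(n-p-1)$ for $p\le n-2$ and infinite otherwise. This gives $U$. ∎

In particular, $U\ge\tau$ and $1/U\le1-p/n$, so

$$\max\{p/n,\ 1-1/\tau\}\le u\le1. \tag{2.2}$$

*Lemma 2.1.* If $Q$ is a quadratic form in a centered Gaussian vector, then $\|Q-EQ\|_4\le2\sqrt{\operatorname{var}Q}$.

*Proof.* Diagonalize to get $Q-EQ=\sum\lambda_i(\zeta_i^2-1)$, with independent $N(0,1)$ variables $\zeta_i$. The second and fourth moments of $\zeta_i^2-1$ are 2 and 60. Thus

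$$E(Q-EQ)^4=60\sum_i\lambda_i^4+12\sum_{i\ne j}\lambda_i^2\lambda_j^2\le60\Big(\sum_i\lambda_i^2\Big)^2=15(\operatorname{var}Q)^2. \qquad ∎$$

*Proof of Theorem 1.3.* It is enough to show that

$$\|D\|_4\le6\sqrt{u/n}\quad(p\le n/2),\qquad\|V-v\|_4\le6\sqrt{u/n}\quad(p\le n). \tag{2.3}$$

Indeed, bounding the largest fourth power by the sum then gives

$$E\Delta_n^4\le2\cdot6^4\sum_{p=1}^n\frac1{(nu_{np})^2}.$$

By (2.2), the $p$th term is at most $1/p^2$, and it tends to 0 for fixed $p$ because $\tau>1$. So the sum tends to 0 by dominated convergence.

For the first bound in (2.3), note that $\hat U/U=R/\tau$. Given $X$, choose an orthonormal basis of $\mathbb R^n$ whose first $p$ vectors span the columns of $X$. Let $z_i'$ and $\epsilon_i'$ be the coordinates of $z$ and $(\epsilon_1,\ldots,\epsilon_n)$ in this basis. These two vectors are jointly independent of $X$, so by rotation invariance the pairs $(z_i',\epsilon_i')$ are independent copies of $(Z,\epsilon)$. Then

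$$D=\frac1{n-p}\sum_{i=p+1}^n z_i'^{\,2}-\frac1n\sum_{i=1}^n\epsilon_i'^{\,2}$$

is a Gaussian quadratic form with mean 0. Since $\operatorname{cov}(Z^2,\epsilon^2)=2/\tau$,

$$\operatorname{var}D=\frac2{n-p}+\frac2n-\frac4{n\tau}=\frac2n\left[\frac p{n-p}+2\Big(1-\frac1\tau\Big)\right]\le\frac{8u}n, \tag{2.4}$$

by (2.2) and $p\le n/2$. Lemma 2.1 now gives the bound.

For the second bound, recall the classical fact that for independent chi-squared variables $A$ and $B$, the ratio $V=A/(A+B)$ is independent of $A+B$. Hence $E\{A\mid V\}=(n+1)V$. By Jensen's inequality and Lemma 2.1,

$$\|(n+1)V-p\|_4\le\|A-p\|_4\le2\sqrt{2p}.$$

Also $(n+1)v-p=2v$ lies between 0 and 3. So $\|V-v\|_4\le6\sqrt p/n\le6\sqrt{u/n}$. ∎

*Proof of Theorem 1.1.* Put $f(p)=U_{np}-1$. For fixed $p$, $f(p)\to\sigma_p^2$ as $n\to\infty$. Since $\sigma_p^2\to0$, it follows that $f(p^*)\to0$. Take $n$ so large that $f(p^*)<1/4$. Let

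$$\theta=6\Delta_n+|s_n^2-1|.$$

By Theorem 1.3 and the law of large numbers, $\theta\to0$ in probability. Work on the event $\theta<1$, where $|V-v|\le\Delta_n<1/6$ for every $p\le n$.

If $p\le n/2$, then $v\le2/3$, so $1-V>1/6$. From $M/U=(1-v)/(1-V)$, $\hat U/U=s_n^2+D$, and $f(p)=uU$ come the identities

$$\frac{M_{np}-1}{f(p)}=1+\frac{V-v}{u(1-V)},\qquad\frac{\hat U_{np}-s_n^2}{f(p)}=s_n^2+\frac Du. \tag{2.5}$$

Both ratios are therefore within $\theta$ of 1.

If $p>n/2$, then $v>1/2$ and $V>1/3$, so $U_{np}>2$ and $M_{np}>3/2$. The first inequality shows that $p^*\le n/2$. Then (2.5) gives $M_{np^*}<3/2$, and the second inequality shows that $\tilde p\le n/2$.

Thus (2.5) applies at all three minimizers. By the definition of $\hat p$,

$$(1-\theta)f(\hat p)\le\hat U_{n\hat p}-s_n^2\le\hat U_{np^*}-s_n^2\le(1+\theta)f(p^*).$$

Consequently,

$$(1-\theta)f(p^*)\le(1-\theta)f(\tilde p)\le M_{n\tilde p}-1\le M_{n\hat p}-1\le(1+\theta)f(\hat p)\le\frac{(1+\theta)^2}{1-\theta}f(p^*).$$

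Dividing by $f(p^*)$ proves (a) and (b) together. ∎

*Remark.* The proof also gives a finite-sample bound, which does not require $\sigma_p>0$. Suppose $e=(U_{np^*}-\sigma^2)/\sigma^2<1/4$. Then $nu_{np}\ge\max\{p,ne/2\}$, so

$$\sum_{p=1}^n(nu_{np})^{-2}\le\int_0^\infty\max\{x,ne/2\}^{-2}\,dx=\frac4{ne}.$$

Lemma 2.1 gives $E(s_n^2-1)^4\le64/n^2$, so $E\theta^4$ is at most an absolute constant times $1/(ne)$. Let $0<t\le1$. When $\theta\le t/5$, the last chain of inequalities puts both ratios in Theorem 1.1 within $t$ of 1. By Markov's inequality, the chance that this fails is at most $C/(t^4ne)$, where $C$ is an absolute constant. Hence (a) and (b) persist when the parameters change with $n$, provided that $e<1/4$ and $ne\to\infty$.

## REFERENCES

BREIMAN, L., and FREEDMAN, D. (1983), "How Many Variables Should Be Entered in a Regression Equation?" *Journal of the American Statistical Association*, 78, 131–136.

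LEEB, H. (2008), "Evaluation and Selection of Models for Out-of-Sample Prediction When the Sample Size Is Small Relative to the Complexity of the Data-Generating Process," *Bernoulli*, 14, 661–690.

LI, K.-C. (1987), "Asymptotic Optimality for $C_p$, $C_L$, Cross-Validation and Generalized Cross-Validation: Discrete Index Set," *Annals of Statistics*, 15, 958–975.

SHIBATA, R. (1980), "Asymptotically Efficient Selection of the Order of the Model for Estimating Parameters of a Linear Process," *Annals of Statistics*, 8, 147–164.

——— (1981), "An Optimal Selection of Regression Variables," *Biometrika*, 68, 45–54.

THOMPSON, M.L. (1978), "Selection of Variables in Multiple Regression," Parts I and II, *International Statistical Review*, 46.

VERZELEN, N. (2010), "High-Dimensional Gaussian Model Selection on a Gaussian Design," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 46, 480–524. (Numbering as in arXiv:0808.2152.)

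WHITTLE, P. (1960), "Bounds for the Moments of Linear and Quadratic Forms in Independent Variables," *Theory of Probability and Its Applications*, 5, 302–305.

WIJSMAN, R.A. (1957), "Random Orthogonal Transformations and Their Use in Some Classical Distribution Problems in Multivariate Analysis," *Annals of Mathematical Statistics*, 28, 415–423.
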